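# Polynomial Learnability of Semilinear Sets in Binary with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that semilinear sets given by a bounded number of vectors, written in binary, are exactly learnable in polynomial time from membership and equivalence queries. The dimension is arbitrary, the generators may be linearly dependent, and the components may overlap. More generally, we learn every Boolean combination of existential Presburger formulas with a bounded number of symbols, where each binary coefficient counts as one symbol. Two negative results accompany this theorem. Without membership queries, a single linear set in dimension 1 with two generators cannot be predicted, under the learning with errors assumption. Without a bound on the number of vectors, learning with queries would imply $NP\subseteq P/poly$.

## 1 Introduction

We study how to learn an unknown semilinear subset of $\mathbb N^m$ whose description contains large integers. A *linear set* has the form

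$$\{v_0+y_1v_1+\dots+y_kv_k : y_i\in\mathbb N\},$$

with *offset* $v_0$ and *generators* $v_1,\dots,v_k$ in $\mathbb N^m$. A *semilinear set* is a finite union of linear sets.

Abe [1] proved that semilinear sets in unary are pac-learnable in dimensions 1 and 2, and Kopczyński and To [16] extended this to every fixed dimension. Both proofs rewrite the target in a normal form with few generators per component. For the binary encoding, Abe showed that prediction is at least as hard as for DNF. His reductions use a growing number of vectors, so they leave open whether large integers are an obstacle by themselves.

The normal form does not answer this question. The set generated by $a$ and $a+1$ has binary size $O(\log a)$, but it is not a union of $o(a)$ points and infinite progressions. Indeed, it has $\Omega(a^2)$ elements below $a^2/4$, and a progression starting there must jump a gap of length $a/2$. The difficulty is that the generators are dependent, so an example does not reveal its coefficients $y_i$.

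We show that large integers are an obstacle for a learner that sees only random examples, and that membership queries remove the obstacle.

## 2 Results and Significance

Our main result (Theorem 5.1) is that Boolean combinations of projections of the integer points of polytopes are learnable with queries, when the numbers of variables and inequalities are bounded. This covers semilinear sets with boundedly many vectors. It also covers every predicate computed by a bounded number of additions, comparisons, and multiplications or integer divisions by unknown constants. The work of Lenstra [17], Kannan [15], and Barvinok and Woods [6] makes such sets tractable when their coefficients are given. Our theorem concerns the case in which all coefficients are unknown.

Earlier positive results in binary cover single modules (Helmbold, Sloan and Warmuth [13]), combinations of halfspaces in fixed dimension (Ben-David, Bshouty and Kushilevitz [7]), and unions of boxes (Markgraf, Stan and Lin [19]). The closest recent work is that of González, Hermo and Lin [11]. They learn unions of one-dimensional affine modules that share a point, using equivalence and subset queries, or equivalence and membership queries if a common point is known. The results of [7, 11, 19] allow many components, and in that respect are not contained in ours. None of these results covers the set generated by two positive integers. Takada's query algorithms for semilinear sets [25] concern the unary encoding.

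We also show that the set generated by two integers cannot be predicted from random examples, assuming the hardness of learning with errors (LWE). The reduction adapts the known connection between lattice problems and one-dimensional hidden frequencies [8, 21]. Finally, an argument of Schapire [23] shows that the bound on the number of vectors is needed. Figure 1 summarizes the situation.

| Number of vectors | Random examples | Membership and equivalence queries |
|---|---|---|
| bounded | no under LWE, even for two generators in $\mathbb N$ (Thm 5.2) | **yes**, in any dimension (Cor 5.1) |
| unbounded | no under LWE (Thm 5.2) | no unless $NP\subseteq P/poly$ (Thm 5.3) |

*Figure 1: Learnability of semilinear sets in binary.*

## 3 The Learnability Models

As in Abe's model for the binary encoding, the examples have bounded length. The learner is given a number $n$ that bounds the bit size of the target, and examples come from the set $X_n$ of integer vectors with entries in $[-2^n,2^n]$.

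A *membership query* asks for the label of an integer vector. An *equivalence query* presents a Boolean circuit. The reply is a point of $X_n$ on which the circuit is wrong, chosen by an adversary, or the statement that there is none.

A class is *learnable with queries* if a randomized algorithm, running in time polynomial in $n$, finds a circuit that is correct on all of $X_n$ with probability at least $2/3$. This implies distribution-free pac-learnability with membership queries [3].

Our algorithm uses randomness only to estimate polynomially many probabilities to inverse polynomial accuracy. Each estimate fails with probability at most $2^{-n}$, and we assume from now on that none fails. We also assume that $n$ is sufficiently large.

## 4 Classes of Concepts Under Consideration

**Bounded Semilinear Basis Sets.** $SLB^k(variable,binary)$ denotes the semilinear sets of any dimension given by at most $k$ vectors in total, counting offsets and generators.

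**Pieces.** A *piece* with $k$ *hidden variables* is a set

$$S=\{x\in\mathbb Z^d:\exists y\in\mathbb Z^k\ \ Ax+By\le b\}.$$

The data are integral, and $Ax+By\le0$ has only the zero solution, so the system defines a bounded polytope.

**Short Sets.** A *short set* (the adjective follows [20]) is a Boolean combination of pieces $S_1,\dots,S_s\subseteq\mathbb Z^d$. We identify it with its indicator function. Its *shape* consists of $d$, the numbers of inequalities, and the numbers $k_1,\dots,k_s$ of hidden variables. Its *size* is its length in bits. Implied constants and polynomials may depend on the shape.

**Fibres.** The *fibre* of a piece over $x$ is $P(x)=\{y\in\mathbb R^k:By\le b-Ax\}$. Each set $I$ of $k$ independent rows of $B$ gives a basic solution $v_I(x)$, which is affine in $x$. We call the slacks of the inequalities at these solutions the *basic forms*. Their signs determine the family $\mathcal I(x)$ of feasible $I$, and $P(x)$ is the convex hull of the feasible $v_I(x)$.

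For a nonempty family $\mathcal I$, let $v_{\mathcal I}$ be the average of its $v_I$, and let $s_{\mathcal I,j}$ be the slack of inequality $j$ at $v_{\mathcal I}$. Put $Z(\sigma)=\{y:|B_jy|\le\sigma_j\text{ for all }j\}$, and let the constant $V$ bound the number of sets $I$. If $\mathcal I=\mathcal I(x)$, the $j$th slack on $P(x)$ lies between $0$ and $Vs_{\mathcal I,j}(x)$. Hence

$$Z(s_{\mathcal I}(x))\subseteq P(x)-v_{\mathcal I}(x)\subseteq V\cdot Z(s_{\mathcal I}(x)).\tag{1}$$

## 5 Technical Details

We use the following standard facts in a fixed dimension $r$. The *width* of a set $K$ in direction $\chi$ is $\max_K\chi\cdot y-\min_K\chi\cdot y$.

**(F1)** Integer programming, lattice basis reduction, and the shortest and closest vector problems are solvable in polynomial time [14, 17].

**(F2)** There is a constant $\omega$ such that every convex body of width at least $\omega$ in all nonzero integer directions contains an integer point (the flatness theorem; see [5]).

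**(F3)** A convex body $K=-K$ satisfies $\operatorname{vol}K\le2^r|K\cap\mathbb Z^r|$ and $|2K\cap\mathbb Z^r|\le9^r|K\cap\mathbb Z^r|$. A finite set $A\subset\mathbb Z^r$ lying in no hyperplane satisfies $|A|\le(r+1)!\operatorname{vol}\operatorname{conv}A$. These follow from van der Corput's theorem [12], a covering of $2K$ by translates of $K/2$, and a triangulation of $A$.

We write $e(t)=e^{2\pi it}$. Floors $\lfloor\cdot\rfloor$ and fractional parts $\{\cdot\}$ act coordinatewise.

### 5.1 Learnability Result for Short Sets

**Theorem 5.1** *For every shape, the short sets of that shape are learnable with queries.*

**Corollary 5.1** *For every $k$, the following classes are learnable with queries:*

1. *Boolean combinations of existential Presburger formulas with at most $k$ symbols in total, each binary coefficient counting as one symbol;*
2. *$SLB^k(variable,binary)$.*

#### 5.1.1 Outline of the Proof

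Around a counterexample, the learner grows a random walk that nearly always ends at a point with the same label. It tries differences of counterexamples as new steps, and tests each by membership queries. It also stretches the walk until two nearby points of its parameter lattice give the same example, which allows it to discard a dimension. Thus the walk has a parameter lattice of bounded rank. Sections 5.2 and 5.3 show that polynomially many such walks reach all counterexamples.

A walk may still reach rare points with the other label, and the adversary may choose exactly those. We therefore repeat the construction inside the parameter lattice. Walks with opposite labels must differ in one of boundedly many Fourier coefficients. Sections 5.4 and 5.5 use this to show that, after boundedly many repetitions, a hidden variable becomes a linear function of the parameters up to bounded error. That variable can then be eliminated.

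The outcome is the following lemma.

**Lemma 5.1** *For every shape there are a polynomial $q$ and an algorithm with the following property. The algorithm has membership queries for a short set $f$ of that shape and of size at most $n$. It reads points $x_1,x_2,\dots\in X_n$ and outputs some circuits after each, spending time $\mathrm{poly}(n,t)$ on the first $t$ points. For every $t\ge q(n)$, some circuit $R$, output after a point $x_s$, satisfies*

$$\Big|\sum_{s<i\le t}R(x_i)\,(2f(x_i)-1)\Big|\ge t/q(n).$$

#### 5.1.2 Proof of Theorem 5.1 and Corollary 5.1

We use weighted majority [18]. Feed the counterexamples to the algorithm of Lemma 5.1. Each circuit $R$ supplies two experts, $R$ and $-R$, which count as zero until $R$ is output. Number the experts $h_1,h_2,\dots$ in order of appearance, with initial weights $w_j=1/(j(j+1))$. The hypothesis accepts $x$ if $\sum_jw_jh_j(x)>0$. On a counterexample $x$ with label $y=\pm1$, multiply each $w_j$ by $1+yh_j(x)/(2q(n))$.

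Since the hypothesis was wrong, the total weight does not increase, and so it stays at most 1. We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. After $t\ge q(n)$ counterexamples, some expert of index $\mathrm{poly}(n,t)$ has therefore gained a factor of at least $\exp(t/(4q(n)^2))$. This forces $t\le\mathrm{poly}(n)$, which proves the theorem.

For part 1 of the corollary, put each existential formula in disjunctive normal form, expressing congruences and their negations with extra variables. For $x\in X_n$, a solvable system has a solution of $O(n)$ bits [24], so all variables may be bounded. Padding gives a single shape depending only on $k$.

For part 2, maintain the linear span $Y$ of the positive counterexamples. Predict 0 outside $Y$, and restart when $Y$ grows, which happens at most $k$ times. Compute a basis matrix $W$ of $Y\cap\mathbb Z^m$ [24], and learn the set of $z$ for which $Wz$ is in the target. For each component, the condition $Wz=v_0+\sum y_iv_i$ has at most $2k$ unknowns, so it is equivalent to at most $2k+1$ of its equations. Part 1 applies, with $n$ replaced by a polynomial in $n$. □

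### 5.2 The Stability Lemma

A *probe* of rank $r$ is a triple $(x_0,\varphi,E)$. Here $x_0\in\mathbb Z^d$, the map $\varphi:\mathbb Z^r\to\mathbb Z^d$ is linear, and $E\subset\mathbb R^r$ is an ellipsoid centred at 0. Write $E_{\mathbb Z}=E\cap\mathbb Z^r$. The probe is *$\delta$-spread* if no affine hyperplane contains more than a $\delta$ fraction of $E_{\mathbb Z}$.

**Lemma 5.2** *For every shape there is $\kappa$ such that the following holds for all $r$, all $N\ge N_0(r)$ and all $T\ge1$. Let $f$ have that shape and size at most $N$. There is a family of at most $N^\kappa$ partitions of $X_N$, each with at most $(NT)^\kappa$ classes, with this property. For every $N^{-\kappa}$-spread probe of rank at most $r$ with $x_0\in X_N$, there is a partition in the family such that all but a $1/N$ fraction of $c\in E_{\mathbb Z}$ satisfy*

$$f(x_0+\varphi c+t(x'-x_0))=f(x_0+\varphi c)$$

*for all $x'$ in the class of $x_0$ and all integers $|t|\le T$.*

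It is essential that $\kappa$ does not depend on $r$. The partitions are used only in the analysis. We begin with two facts about lattice points.

**Lemma 5.3** *Let $K=-K$ be a convex body in $\mathbb R^D$, and let $A\subset\mathbb Z^D$ satisfy $A-A\subseteq K$. Let $s$ be an affine form, $0<\eta\le1/2$ and $p\ge0$. There are $\sigma_0,\dots,\sigma_p\ge0$ such that the set of $z\in A$ with $|s(z)|\notin\bigcup_i[\eta\sigma_i,\sigma_i]$ either has at most $C_D\,\eta\,|K\cap\mathbb Z^D|$ points or has affine dimension less than $D-p$.*

**Proof.** Put $A_0=A$, $\sigma_i=\max_{A_i}|s|$ and $A_{i+1}=\{z\in A_i:|s(z)|<\eta\sigma_i\}$. The exceptional set lies in $A_{p+1}$. We are done if one of these sets is empty, or if the dimension drops at every step.

Otherwise some $A_{i+1}\subsetneq A_i$ have the same affine hull, of dimension $l\ge1$ and direction $W$. Measure volume in $W$ relative to $W\cap\mathbb Z^D$, and let $s'$ be the linear part of $s$. The body $K\cap W$ contains a vector with $|s'|\ge\sigma_i/2$. Its central section is the largest of its parallel sections. Hence the slab $|s'|\le2\eta\sigma_i$ occupies at most a $4l\eta$ fraction of its volume. This part of $K\cap W$ contains a translate of $A_{i+1}$, and (F3) gives the bound. □

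**Lemma 5.4** *Suppose $A\subseteq E_{\mathbb Z}$ lies in no hyperplane and $|A|\ge\delta|E_{\mathbb Z}|$. There are $a_i\in A$ and integers $n_i$ with $\sum n_ia_i=0$, $\sum n_i\ge1$ and $\sum|n_i|\le C_r\delta^{-2}$.*

**Proof.** Constants here depend on $r$. Choose a simplex $a_0,\dots,a_r$ of largest volume in $A$. Let $\Lambda$ be the lattice generated by the vectors $b_i=a_i-a_0$, and let $J$ be its index. By maximality, every point of $A-a_0$ has coordinates in $[-1,1]$ in the basis $(b_i)$. So each coset of $\Lambda$ contains at most $3^r$ points of $A$, and

$$\Omega(\delta\operatorname{vol}E)\le3^{-r}|A|\le J\le O(\operatorname{vol}E).$$

Thus $A$ meets an $\Omega(\delta)$ fraction of the cosets, and two of the first $O(1/\delta)$ sets $A+ja_0$ intersect modulo $\Lambda$. This gives $qa_0+a-a'=\sum t_ib_i$, with $a,a'\in A$, integers $t_i$, and $1\le q\le O(1/\delta)$. By Cramer's rule, $|t_i|=O(q\operatorname{vol}E/J)=O(\delta^{-2})$. The coefficients of this relation sum to $q$. □

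A *model* consists of a rational matrix $\Theta$ with $d$ columns and a list of affine forms, to be evaluated at

$$U(x)=(x,\{\Theta x\}).$$

Note that $\lfloor\Theta x\rfloor$ is linear in $U(x)$. A model *decides* a function at $x$ if the function takes the same value at every $x'\in\mathbb Z^d$ where all the forms have the same signs ($-$, $0$ or $+$) as at $x$. Models are merged by taking all their rows and forms.

The next lemma follows the recursion on flat directions used by Lenstra, Kannan, and Eisenbrand and Shmonin [17, 15, 10]. The additional point is that a single probe needs only boundedly many directions.

**Lemma 5.5** *For every shape of a piece $S\subseteq\mathbb Z^{d+p}$ there is $\kappa$ such that the following holds for all $r$ and $N\ge N_0(r)$. Let $S$ and a rational $p\times d$ matrix $\Theta$ have size at most $N$. There is a family of at most $N^\kappa$ models, each with at most $\kappa$ rows and total size at most $N^\kappa$, with this property. For every $N^{-\kappa}$-spread probe of rank at most $r$, one of the models decides the function*

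$$x\mapsto\big(1_S(x,\lfloor\Theta x\rfloor+w)\big)_{w\in\mathbb Z^p,\ |w|_\infty\le N}$$

*at $x_0+\varphi c$ for all but a $1/N$ fraction of $c\in E_{\mathbb Z}$.*

**Proof.** We use induction on the number $k$ of hidden variables. If $k=0$, take the inequalities of $S$ at every $w$. Let $k\ge1$, and write $z=(x,u)$ for a point of $\mathbb Z^{d+p}$.

*Boundedly many cases.* Apply Lemma 5.3 to each form $s_{\mathcal I,j}(x_0+\varphi c,u)$, with $\eta=N^{-p-3}$ and

$$A=\{(c,u)\in E_{\mathbb Z}\times\mathbb Z^p:|u-\lfloor\Theta(x_0+\varphi c)\rfloor|_\infty\le N\},$$

$$K=\{(c,u):c\in2E,\ |u-\Theta\varphi c|_\infty\le2N+1\}.$$

Here $|K\cap\mathbb Z^{r+p}|\le9^r(4N+3)^p|E_{\mathbb Z}|$. The exceptional pairs either number at most $N^{-2}|E_{\mathbb Z}|$ or have their $c$ in a hyperplane. Taking $\kappa\ge2$, we discard all exceptional $c$ at the cost of an $O(N^{-2})$ fraction of $E_{\mathbb Z}$.

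Round the nonzero scales $\sigma_i$ up to powers of 2, and put $\Delta=2/\eta$. When $P(z)\ne\emptyset$, each $s_{\mathcal I,j}(z)$ is zero or has absolute value between $2^{-O(N)}$ and $2^{O(N)}$. So only $O(N)$ values of a scale are useful. There are thus $N^{O(1)}$ possible systems of lists of scales, with an exponent independent of $r$.

A *case* is a pair $(\mathcal I,\sigma)$ in which each $\sigma_j$ comes from the list for $s_{\mathcal I,j}$. A point $z$ *falls under* it if $\mathcal I(z)=\mathcal I$ and $\sigma_j/\Delta\le s_{\mathcal I,j}(z)\le\sigma_j$ for all $j$. The number of cases is bounded in terms of the shape. For each retained $c$ and each $(c,u)\in A$, the point $(x_0+\varphi c,u)$ has an empty fibre or falls under a case.

*One case.* Let $\chi$ be a nonzero integer direction in which $Z(\sigma)$ has least width, say $W$. We may take $\chi$ primitive and of size $O(N)$. We claim that if $z\in S$ falls under the case, then some integer point $y\in P(z)$ satisfies

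$$|\chi\cdot(y-v_{\mathcal I}(z))|\le V\Delta\omega.\tag{2}$$

If $W\le\Delta\omega$, every point of $P(z)$ does so, by (1). Otherwise $v_{\mathcal I}(z)+(\omega/W)Z(\sigma)$ lies in $P(z)$, and it contains a suitable integer point by (F2).

Write $\chi\cdot v_{\mathcal I}(x,u)=\alpha\cdot x+\beta\cdot u+\gamma$, and put

$$y_1=\chi\cdot y-\lfloor\beta\rfloor\cdot u-\lfloor\gamma\rfloor,\qquad\theta=\alpha+\{\beta\}\Theta.$$

As $\chi$ is primitive, a unimodular affine substitution makes $y_1$ one of the hidden variables. Declaring it visible gives a piece $S'\subseteq\mathbb Z^{d+p+1}$ with $k-1$ hidden variables and size $O(N)$, whose projection is $S$. If $|u-\lfloor\Theta x\rfloor|_\infty\le N$, then (2) gives $|y_1-\lfloor\theta\cdot x\rfloor|\le N'$, where $N'=N^{p+4}$. For such $z$ falling under the case,

$$z\in S\iff(z,\lfloor\theta\cdot x\rfloor+w')\in S'\text{ for some }|w'|\le N'.$$

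Apply the induction hypothesis to $S'$, the number $N'$, and the matrix $\Theta$ extended by the row $\theta$.

*The family.* Choose a system of lists, and one of the resulting models for each case. Merge these models. Add the rows of $\Theta$ and, for every $w$, the forms that determine whether the fibre is empty and which cases apply. The numbers of choices, rows and forms obey the stated bounds, with $\kappa$ independent of $r$. For the right choices, the undecided fraction is $O(N^{-2})+O(1/N')\le1/N$. □

**Proof of Lemma 5.2.** Apply Lemma 5.5 to each of the $s$ pieces, with $p=0$ and $2sN$ in place of $N$, and merge the models. For every sufficiently spread probe, one merged model decides $f$ outside a $1/(2N)$ fraction. To each model add the forms $\{\Theta x\}_j$ and $1-\{\Theta x\}_j$. Let $N^{\kappa_1}$ bound the number of models and their sizes.

Fix a model, with $p$ rows. Put $H=N^{2\kappa_1+5}$ and $\varepsilon=1/(2HT)$. Let $\mathcal N$ be the set of $\nu\in\mathbb Q^p$ with $|\nu|_\infty\le2H$ and a common denominator at most $H$. For each form $\lambda$ and each $\nu\in\mathcal N$, consider the number $\lambda(U(x)+(0,\nu))$. Classify $x\in X_N$ by the signs of these numbers and, for the nonzero ones, by $\lfloor\log_{1+\varepsilon}|\cdot|\rfloor$. The classes are determined by an arrangement of $(NT)^{O(1)}$ hyperplanes in $\mathbb R^{d+p}$, so there are $(NT)^{O(1)}$ of them.

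Now take a probe, with its model and that model's partition. Put

$$\rho_\lambda=\min_{\nu\in\mathcal N}|\lambda(U(x_0)+(0,\nu))|.$$

If $x'$ is in the class of $x_0$, the linear part $\lambda'$ of $\lambda$ satisfies

$$|\lambda'(U(x')-U(x_0))|\le\varepsilon\rho_\lambda.\tag{3}$$

We claim that the set of $c\in E_{\mathbb Z}$ with $|\lambda(U(x_0+\varphi c))|<\rho_\lambda/H$ has density at most $N^{-\kappa_1-2}$. Suppose not. For $\kappa\ge\kappa_1+2$ the set lies in no hyperplane. Lemma 5.4 gives points $c_i$ in it with $\sum n_ic_i=0$, $q=\sum n_i\ge1$ and $\sum|n_i|\le H$. Since $\sum n_i(x_0+\varphi c_i)=qx_0$, we have

$$\frac1q\sum n_iU(x_0+\varphi c_i)=U(x_0)+(0,\nu)\quad\text{for some }\nu\in\mathcal N.$$

At this point $|\lambda|<\rho_\lambda$, a contradiction.

Outside a $1/N$ fraction of $c$, therefore, the model decides $f$ at $x=x_0+\varphi c$, and $|\lambda(U(x))|\ge\rho_\lambda/H$ for all $\lambda$. By (3), every form has the same sign at $U(x)+t(U(x')-U(x_0))$ as at $U(x)$, also when $\rho_\lambda=0$. In particular, the last $p$ coordinates of this point lie in $[0,1)$, so the point equals $U(x+t(x'-x_0))$. The value of $f$ is thus unchanged. □

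### 5.3 The Covering Lemma

A *window* of rank $r$ consists of a centre $x_0\in\mathbb Z^d$, a linear map $\varphi:\mathbb Z^r\to\mathbb Z^d$, and a list of *steps* $u_i\in\mathbb Z^r$ spanning $\mathbb R^r$. Its random point is $x_0+\varphi\mathbf c$, where $\mathbf c=\sum\zeta_iu_i$. The $\zeta_i$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put

$$\Gamma=\sum u_iu_i^{\mathsf T},\qquad\|c\|^2=c^{\mathsf T}\Gamma^{-1}c,\qquad\|\xi\|_*^2=\xi^{\mathsf T}\Gamma\xi.$$

For a window $W$ and $x\in\mathbb Z^d$, let $|x|_W=\min\{\|c\|:c\in\mathbb Z^r,\ \varphi c=x\}$, which may be infinite. This quantity is symmetric, subadditive, and computable by (F1). The window *reaches* $x$ if $|x-x_0|_W\le n^4$.

**Lemma 5.6** *For every shape there is an algorithm with the following property. It has membership queries for a short set $G\subseteq X_n$ of that shape and of size at most $n$. It reads points of $G$, spending polynomial time on each. Whenever a point is reached by none of its windows, it creates a window centred there. Moreover:*

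1. *It creates $\mathrm{poly}(n)$ windows in all, each of bounded rank and polynomial size.*
2. *The random point of each window lies in $G$ with probability $1-O(1/n)$.*
3. *In each window, if $\xi\in\mathbb R^r$ and $|\mathbb E\,e(\xi\cdot\mathbf c)|\ge e^{-4n^2}$, then some $\xi'\in\xi+\mathbb Z^r$ has $\|\xi'\|_*\le n$.*

#### 5.3.1 The Algorithm

Take an integer $\kappa$ from Lemma 5.2, and set

$$N=n^8,\qquad M=n^{8\kappa+1},\qquad r_0=16\kappa+1,\qquad\tau=n^{-7}.$$

There are three moves.

- **Seed$(x)$.** Add a coordinate to the lattice. Map its unit vector, called a *seed vector*, to $x-x_0$, and add $M^2$ copies of it as steps.
- **Stretch$(u)$.** Add one step $u$ with $n^{-2}\le\|u\|\le1/(3n)$.
- **Quotient$(v)$.** Given a primitive $v\in\ker\varphi$ with $\|v\|\le1/(3n)$, pass to $\mathbb Z^r/\mathbb Zv$, replacing steps and seed vectors by their images.

These moves multiply $\det\Gamma$ by $M^2$, $1+\|u\|^2$ and $\|v\|^2$, respectively.

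The *error* of a window is the probability that its random point is outside $G$. Quotient does not change it. We test the other moves by sampling with membership queries. A move passes if it raises the error by at most $\tau/2$, and fails if it raises it by more than $\tau$.

To create a window $W$ at $x_0$, start with rank 0 and repeat the following.

1. Look for the centre $x$ of an earlier window such that $|x-x_0|_W>n$ and Seed$(x)$ passes. If there is none, stop. Otherwise perform the move.
2. If the rank is now $r_0$, perform passing Stretch moves until a Quotient is possible, and then perform it.

We show below how to find the Stretch moves.

#### 5.3.2 Proof of Lemma 5.6

*Fourier coefficients.* Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Then

$$0\le\mathbb E\,e(\xi\cdot\mathbf c)=\prod\cos^2(\pi\xi\cdot u_i)\le\exp\Big(-4\sum\langle\xi\cdot u_i\rangle^2\Big).$$

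The moves preserve the following property.

> If $\sum\langle\xi\cdot u_i\rangle^2\le n^2$, then some $\xi'\in\xi+\mathbb Z^r$ satisfies $|\xi'\cdot u_i|=\langle\xi\cdot u_i\rangle$ for all $i$.

For Seed, choose the new coordinate of $\xi'$ in $[-\frac12,\frac12]$. For Stretch, the old $\xi'$ satisfies $|\xi'\cdot u|\le n\|u\|\le1/3$, so it still works. For Quotient, pull $\xi$ back and choose $\xi'$ on the old lattice. Then $\xi'\cdot v$ is an integer of absolute value at most $1/3$, so it is zero and $\xi'$ descends to the quotient.

This proves part 3. As long as $\det\Gamma\le2^{n^2}$, Fourier inversion also gives

$$\max_c\Pr[\mathbf c=c]\le e^{-4n^2}+\int_{\mathbb R^r}e^{-4\|\xi\|_*^2}\,d\xi\le\frac2{\sqrt{\det\Gamma}}.\tag{4}$$

Hoeffding's inequality, in coordinates orthonormal for $\|\cdot\|$, gives

$$\Pr[\|\mathbf c\|>\rho]\le2r_0e^{-\rho^2/(2r_0)}.\tag{5}$$

*The number of moves.* We count moves for as long as the error is at most $1/4$.

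Let $\mu$ be the distribution of $\varphi\mathbf c$. Its Fourier transform is nonnegative, so $\mu(0)=\max\mu$. No move increases this maximum. Since $G\subseteq X_n$, we have $\mu(0)\ge2^{-O(n)}$. Before Seed$(x)$, inequality (5) gives $\mu(\pm(x-x_0))\le\mu(0)/2$. The first new step therefore multiplies $\mu(0)$ by at most $3/4$. Hence there are $O(n)$ Seed moves.

By (4) and (5), at least $\frac14\sqrt{\det\Gamma}$ lattice points $c$ satisfy $\|c\|\le\log n$ and $x_0+\varphi c\in X_n$. Cover the ball of radius $\log n$ by polynomially many sets of diameter $1/(3n)$. If $\det\Gamma>2^{Cn}$ for a suitable constant $C$, two of these lattice points lie in one set and have the same image. A Quotient is then possible.

So Stretch is used only when $1\le\det\Gamma\le2^{Cn}$, and at most $O(n^5)$ times in succession. By induction, $\det\Gamma\le2^{O(n\log n)}$ throughout, which justifies (4). There are $O(n^6)$ moves, so the error stays $O(1/n)$ and never approaches $1/4$. This proves part 2.

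After each move, change basis so that the integral form $\Gamma$ is reduced. Its entries are then $O(\det\Gamma)$, so all steps have size $O(n\log n)$. The seed vectors generate the lattice and map to differences of points of $X_n$. By Cramer's rule, $\varphi$ also has size $O(n\log n)$.

*Windows as probes.* Let $E$ be the ball of radius $1+\log n$ for $\|\cdot\|$. Each seed vector occurs at least $M^2$ times as a step, so it has norm at most $1/M$. Given a hyperplane, choose a seed vector not parallel to it. Translating the part of $E_{\mathbb Z}$ in the hyperplane by the first $M$ multiples of this vector gives disjoint subsets of $2E$. By (F3), any probe with ellipsoid $E$ is $N^{-\kappa}$-spread. By (F3) and (4),

$$\Pr[\mathbf c\in A]\le O(\log^{r_0}n)/N\le\tau/4\qquad\text{whenever }|A|\le|E_{\mathbb Z}|/N.\tag{6}$$

Also $\Pr[\|\mathbf c\|>\log n]\le\tau/4$, by (5).

*Finding a Stretch.* We use a pigeonhole argument of the kind that produces almost periods in additive combinatorics [2, 9]. At rank $r_0$, take a grid of mesh about $3n^{-2}$ in the ball of radius $1/(12n)$. Using seed vectors, move each grid point by at most $r_0/M$ to a lattice point. This gives $\Theta(n^{r_0})$ lattice points, with mutual distances between $n^{-2}$ and $1/(3n)$.

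For each such point $w$, apply Lemma 5.2 with $T=1$ to the probe $(x_0+\varphi w,\varphi,E)$, whose centre lies in $X_N$. Record the partition and the class of the centre. There are at most $N^{2\kappa}=n^{r_0-1}$ records, so two points $w\ne w'$ have the same one.

Put $u=w'-w$. For all but $|E_{\mathbb Z}|/N$ points $c\in w+E_{\mathbb Z}$, adding $\pm\varphi u$ to $x_0+\varphi c$ does not change membership in $G$. The set $w+E$ contains the ball of radius $\log n$. By (5) and (6), Stretch$(u)$ passes. The algorithm finds a passing move by trying all pairs $w,w'$.

*The number of windows.* Apply Lemma 5.2 with $T=M^2$ to the probe $(x_0,\varphi,E)$ of each finished window $W$. Again record the partition and the class of the centre. If an earlier centre $x$ is in that class, Seed$(x)$ passes, by (5) and (6). Since the algorithm stopped, $|x-x_0|_W\le n$.

There are polynomially many records. Suppose that $l=n^2$ windows $W_1,\dots,W_l$, in order of creation, share a record. Let $x_1,\dots,x_l$ be their centres, and put $d_i=x_{i+1}-x_i$. Then $|d_j|_{W_i}\le2n$ for $j<i$. On the other hand $|d_i|_{W_i}>n^4$, because $W_i$ does not reach $x_{i+1}$.

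It follows that $d_i$ is not a combination of $d_1,\dots,d_{i-1}$ with coefficients in $\{-1,0,1\}$. So the $2^{l-1}$ subset sums of the $d_i$ are distinct. But they lie in a box with $2^{O(n)}$ integer points, a contradiction. This proves part 1. □

### 5.4 The Approximation Lemma

A trigonometric polynomial here is a finite sum $\sum a_\chi e(\chi\cdot t)$ with frequencies $\chi\in\mathbb Z^k$. Its *mean* is $a_0$.

**Lemma 5.7** *For all $k,V\ge1$ and $\gamma>0$ there are $\varepsilon\in(0,\frac14)$ and $C$ with the following property. Let $Q\subset\mathbb R^k$ be a rational polytope with $0\in Q$ and $-Q\subseteq VQ$. There are trigonometric polynomials $g$ and $h$, with $0\le g\le1$ and $h$ of mean at most $\gamma$, such that*

$$|1_{Q'+\mathbb Z^k}-g|\le h\qquad\text{whenever }(1-\varepsilon)Q\subseteq Q'\subseteq(1+\varepsilon)Q.$$

*They have at most $C$ frequencies. Each nonzero frequency is $j\chi$, where $1\le j\le C$, the vector $\chi$ is primitive and of size polynomial in that of $Q$, and $Q$ has width at most $C$ in direction $\chi$.*

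**Proof.** Fix a nonnegative trigonometric polynomial $h_0$ in one variable that has mean $\gamma$ and is at least 1 on some interval $[-a,a]$. A multiple of a Fejér kernel will do. If $Q$ has width at most $a/2$ in a primitive direction $\chi$, take $g=0$ and $h(t)=h_0(\chi\cdot t)$.

Otherwise $Q$ has interior. Put $Z=Q\cap-Q$, so that $Q\subseteq VZ$. By John's theorem [5], there are linear coordinates in which $Z$ contains the unit ball and $Q$ lies in the ball of radius $V\sqrt k$. In these coordinates, rescale a fixed probability density with compactly supported Fourier transform. We obtain a density $\nu$ with mass at least $1-\gamma/4$ on $\varepsilon Z$. Its Fourier transform vanishes at every frequency in whose direction $Q$ has width above a constant $C_1$.

Distinct integer vectors are more than $a/2$ apart in the norm given by width. So only boundedly many integer frequencies survive, and each is a bounded multiple of a primitive one. Put $F_\lambda=1_{\lambda Q+\mathbb Z^k}*\nu$ and

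$$g=F_1,\qquad h=F_{1+2\varepsilon}-F_{1-2\varepsilon}+\gamma/2.$$

Both $g$ and $1_{Q'+\mathbb Z^k}$ lie between $F_{1-2\varepsilon}-\gamma/4$ and $F_{1+2\varepsilon}+\gamma/4$. This gives the pointwise bound.

To bound the mean, we show that dilating $Q$ by $\lambda\ge1$ multiplies the volume of its image in $\mathbb R^k/\mathbb Z^k$ by at most $\lambda^k$. In each coset meeting $\lambda Q$, choose the point that minimizes the gauge of $Q$, breaking ties lexicographically. Let $\mathcal F$ be the set of chosen points. It suffices to show that $\mathcal F/\lambda\subseteq Q$ injects into the torus.

Suppose $x,x'\in\mathcal F$ and $z=(x-x')/\lambda$ is a nonzero integer vector. By convexity, the sum of the gauges of $x-z$ and $x'+z$ is at most that of $x$ and $x'$. By minimality, $x-z$ ties with $x$ and $x'+z$ ties with $x'$. One of these ties contradicts the lexicographic choice.

Applying this to $(1-2\varepsilon)Q$, the mean of $h$ is at most $\gamma/2+\big(\frac{1+2\varepsilon}{1-2\varepsilon}\big)^k-1$. This is at most $\gamma$ for small $\varepsilon$.

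Finally, if $Q$ has interior, all integer directions of bounded width have polynomial size. If it does not, use a primitive normal vector of polynomial size in the first case. □

### 5.5 Proof of Lemma 5.1

We use induction on the multiset $\{k_1,\dots,k_s\}$, proving the lemma at once for all dimensions and all numbers of inequalities. A multiset becomes smaller when one element is replaced by finitely many smaller nonnegative integers. This order is well founded. The case $d=0$ is trivial.

Fix $\gamma=1/(10s)$. Choose $\varepsilon$ and $C$ so that Lemma 5.7 holds for all the pieces, with $C$ an integer. Put $C_0=(C+1)^s$ and $D=C!$.

#### 5.5.1 The Algorithm

The algorithm builds a forest. A *node* has a rational polytope $K\subset\mathbb R^r$ and an integral affine map $\psi:\mathbb Z^r\to\mathbb Z^d$. It also has a polynomial-time partial map that *lifts* some points $x$ to points $z\in K\cap\mathbb Z^r$ with $\psi z=x$. Its *stream* consists of the lifts of the points read after its creation.

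Each affinely independent tuple $a_0,\dots,a_j$ of points read so far gives a root, with $\psi$ and the lift equal to the identity, and

$$K=\Big\{a_0+\sum t_i(a_i-a_0):|t_i|\le2\Big\}.\tag{7}$$

Every node does three things.

1. On creation, it outputs a circuit that accepts exactly the points it can lift.

2. If its depth is less than $C_0$, it runs Lemma 5.6 for each $b\in\{0,1\}$ on the set $G_b=\{z\in K\cap\mathbb Z^r:f(\psi z)=b\}$ and the part of its stream with label $b$. The size parameter $n'\ge n$ is a sufficiently large polynomial in $n$, fixed for each depth.

   When a window with centre $z_0$ and map $\varphi$ appears, cover its ball $\|c\|\le(n')^4$ by polynomially many rational parallelepipeds of diameter at most $(n')^{-2}$. For each parallelepiped $\Pi$ and each residue vector $a$ modulo $D$, create a child with

   $$K'=\{z':a+Dz'\in\Pi,\ z_0+\varphi(a+Dz')\in K\},\qquad\psi'z'=\psi(z_0+\varphi(a+Dz')).$$

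   A point with lift $z$ at the parent is lifted to the lexicographically least integer point $z'\in K'$ with $z_0+\varphi(a+Dz')=z$, if there is one.

3. It runs the algorithms of Lemma 5.1 for a fixed finite list of smaller shapes, specified below, on the function $1_K\cdot(f\circ\psi)$ and its stream. Each is cut off at its polynomial time bound. The node outputs their circuits, composed with its lift and rejecting points that have no lift.

The depth is bounded, so all dimensions and numbers of inequalities are bounded, and all sizes are polynomial in $n$. By (F1) and Lemma 5.6, the running time is $\mathrm{poly}(n,t)$.

Fix $t$ larger than a suitable polynomial in $n$. Call a node *heavy* if its stream has at least $t/\mathrm{poly}(n)$ points by time $t$. The polynomial may grow with the depth.

#### 5.5.2 Choosing a Root

Classify the points of $X_n$ by the signs of all basic forms of all pieces and, for the nonzero ones, by $\lfloor\log_{1+\varepsilon/(4d)}|\cdot|\rfloor$. There are polynomially many classes.

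For the analysis, maintain in each class a tuple of points already read, as in the barycentric spanners of [4]. If a new point of the class is outside the affine hull of the tuple, append it. If it is in the hull but has a coefficient $|t_i|>2$, let it replace $a_i$. A replacement at least doubles the volume of the simplex, so each tuple changes $O(n)$ times. Every point that causes no change lies in the polytope (7) of the current tuple. Hence there is a heavy root $K_0$ whose tuple lies in one class.

Let $K^+$ be the dilate of $K_0$ by $1/\varepsilon$ about $a_0$. Every basic form has constant sign on $K^+$. So a piece that has no hidden variables, or an empty fibre over $a_0$, is constant on $K_0$.

For any other piece, $\mathcal I(x)$ is a fixed nonempty family $\mathcal I$ on $K^+$. Put $Q(x)=P(x)-v_{\mathcal I}(x)$ and $Q=Q(a_0)$. The graph of $x\mapsto Q(x)$ is convex, and $0\in Q(x)$ on $K^+$. For $x\in K_0$, the points $x^\pm=a_0\pm(x-a_0)/\varepsilon$ lie in $K^+$, and

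$$x=(1-\varepsilon)a_0+\varepsilon x^+,\qquad a_0=\frac{x+\varepsilon x^-}{1+\varepsilon}.$$

Therefore

$$(1-\varepsilon)Q\subseteq Q(x)\subseteq(1+\varepsilon)Q.\tag{8}$$

An integer point $x$ belongs to the piece exactly when $-v_{\mathcal I}(x)\in Q(x)+\mathbb Z^k$. By (1), $-Q\subseteq VQ$, so Lemma 5.7 applies.

Let $v(x)$ be the concatenation of the vectors $-v_{\mathcal I}(x)$, with one block for each such piece. Substitute the approximating polynomials into the multilinear extension of the Boolean function defining $f$, and call the result $g$. Let $h$ be the sum of the error polynomials. The multilinear extension is 1-Lipschitz in each coordinate on the unit cube, so

$$|f(x)-g(v(x))|\le h(v(x))\qquad(x\in K_0\cap\mathbb Z^d).\tag{9}$$

Here $0\le g\le1$, and $h\ge0$ has mean at most $1/10$. All coefficients of $g$ and $h$ thus have absolute value at most 1. Their frequencies lie in a set $\mathcal M$ that contains 0 and has at most $C_0$ elements. Call a nonzero frequency *simple* if it is supported on one block. All nonzero frequencies of $h$ are simple.

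#### 5.5.3 Descending the Tree

We follow heavy nodes down from $K_0$. We maintain a set $\mathcal T\subseteq\mathcal M$ with no simple frequency, initially $\{0\}$. For each $\chi\in\mathcal T$, the function $e(\chi\cdot v(\psi z))$ varies by $O(1/n)$ over the integer points of the current polytope $K$. This property passes to children.

If one label occupies less than a third of the current stream, the node's own circuit satisfies Lemma 5.1. Otherwise, part 1 of Lemma 5.6 gives for each $b$ a window $W_b$ for $G_b$ that reaches $t/\mathrm{poly}(n)$ later points of the stream. Write $\mathbb E_b$ for expectation over $x=\psi z$, where $z$ is the random point of $W_b$.

We claim that for some $b$ and some $\chi\in\mathcal M\setminus\mathcal T$,

$$|\mathbb E_b\,e(\chi\cdot v(x))|>\frac1{100C_0}.\tag{10}$$

Suppose not. Since $\mathcal T$ has no simple frequency, $\mathbb E_bh\le0.11$. By (9) and part 2 of Lemma 5.6, $|\mathbb E_bg-b|\le0.11+O(1/n)$. On the other hand, both windows lie in $K$ with probability $1-O(1/n)$. So each frequency in $\mathcal T$ has the same expectation under both, up to $O(1/n)$. The remaining frequencies are small by assumption, which gives $|\mathbb E_1g-\mathbb E_0g|\le0.02+O(1/n)$. This is a contradiction.

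Take $b$ and $\chi$ satisfying (10), and let $z_0$ and $\varphi$ belong to $W_b$. Let $\xi$ be the linear part of $c\mapsto\chi\cdot v(\psi(z_0+\varphi c))$. By part 3 of Lemma 5.6, $\xi=\iota+\xi'$, where $\iota$ is integral and $\|\xi'\|_*\le n'$. The vector $\iota$ has polynomial size, because $\xi$ and $\Gamma$ do.

Each later point of the stream reached by $W_b$ enters one of its polynomially many children. So one of these children, $(K',\psi')$, is heavy. The form $\xi'$ varies by at most $1/n$ on its parallelepiped. Hence, for some constant $\beta$,

$$|\chi\cdot v(\psi'z')-D\,\iota\cdot z'-\beta|\le1/n\qquad(z'\in K').\tag{11}$$

If $\chi$ is not simple, add it to $\mathcal T$ and continue from this child. This can happen at most $C_0-1$ times. We therefore either finish or arrive at (11) with a simple $\chi$, at depth at most $C_0$. If all $k_i$ are zero there is no simple frequency, so this also proves the base of the induction.

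#### 5.5.4 Eliminating a Variable

Suppose that $\chi$ is supported on the block of $S_i$. Write $\chi=j\chi_0$ as in Lemma 5.7, so that $\chi_0$ is primitive and $j$ divides $D$. Let $z'\in K'$ be an integer point, and let $y$ be any integer point in the fibre of $S_i$ over $\psi'z'$. By (8), $|\chi_0\cdot y+\chi_0\cdot v(\psi'z')|\le2C$. Together with (11), this shows that the integer

$$\chi_0\cdot y+(D/j)\,\iota\cdot z'+\lfloor\beta/j\rfloor$$

has absolute value at most $2C+2$.

For each of its possible values, a unimodular substitution eliminates one hidden variable. On $K'$, the preimage of $S_i$ is thus a union of at most $4C+5$ pieces with $k_i-1$ hidden variables. The preimages of the other pieces, intersected with $K'$, keep their numbers of hidden variables. The integer points of $K'$ form a piece with none.

So $1_{K'}\cdot(f\circ\psi')$ is a short set of polynomial size with a smaller multiset. Its shape belongs to a finite list that depends only on the original shape. This is the list used in step 3 of the algorithm. Since the child is heavy, the induction hypothesis supplies the required circuit. This completes the proof of Lemma 5.1, and with it Theorem 5.1. □

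### 5.6 Hardness Results

We use the following form of the LWE assumption. There are a polynomially bounded modulus $q=q(\ell)\ge100$ and a noise distribution, with $|e|\le q/10$ except with negligible probability, such that for a uniform secret $s\in\mathbb Z_q^\ell$ the samples $(u,u\cdot s+e)$, with $u$ uniform, cannot be distinguished from uniform samples in polynomial time. Regev [22] derived this from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Theorem 5.2** *Under the LWE assumption, the sets $a\mathbb N+b\mathbb N$, with $a$ and $b$ in binary, cannot be predicted from random examples in polynomial time, even with inverse polynomial advantage.*

**Theorem 5.3** *If the one-dimensional linear sets in binary, with any number of generators, are learnable with queries, then $NP\subseteq P/poly$.*

#### 5.6.1 Proof of Theorem 5.2

Given a sample, choose a random label. Add $\lfloor q/4\rfloor$ to the last coordinate for label 1, or $\lfloor3q/4\rfloor$ for label 0. Let $w=(w_0,\dots,w_\ell)$ be the result and let $s'=(-s,1)$, both with entries reduced to $[0,q)$. Put $B=100(\ell+1)^2q$, and let $a$ be the least power of 2 above $100B^{\ell+1}$. Our example is

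$$X=50a^2+x,\qquad\text{where }x=\sum w_iB^i.$$

It is computed without knowledge of $s$.

To define the target, put $\theta=\sum_js'_j/(qB^j)$. Choose an odd $p$ with $|p/a-\theta|\le1/a$, and choose $b\in[100a,101a)$ with $bp\equiv1\pmod a$.

In the product $x\theta$, the terms with $i>j$ are integers. Those with $i=j$ sum to $w\cdot s'/q$, and those with $i<j$ sum to at most $0.01$. For an LWE sample with $|e|\le q/10$, the number $\{xp/a\}$ is therefore within $0.13$ of $1/4$ for label 1, and within $0.13$ of $3/4$ for label 0.

The least $y\ge0$ with $yb\equiv X\pmod a$ is $a\{xp/a\}$. Hence

$$X\in a\mathbb N+b\mathbb N\iff\{xp/a\}\le X/(ab).$$

Since $X/(ab)\in[0.49,0.51]$, the labels agree with the target except with negligible probability. For uniform samples, the label is independent of $X$. Testing a predictor on a fresh example distinguishes the two cases. □

#### 5.6.2 Proof of Theorem 5.3

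Following Schapire [23], it suffices to encode all 3-SAT instances on $\ell$ variables as examples for one concept of polynomial size. The learner's final circuit then decides those instances. We use digit fields, as in Abe's reduction [1].

Let $J$ be the number of possible clauses, and put $L=\ell+3J$. Write integers in base $L+1$, with one digit per variable, one per possible clause, and a leading digit. Every generator has leading digit 1. Their other nonzero digits are as follows.

- The generator of a literal has a 1 at its variable and at every clause containing its negation.
- The generator of a clause has a 1 at that clause.
- One further generator has no other nonzero digit.

Encode a formula by the integer with leading digit $L$ and all variable digits 1. A clause digit is 2 if the clause is present and 3 otherwise.

A representation of this integer uses at most $L$ generators, so no carries occur. It selects one literal per variable and falsifies at most two literals of each clause that is present. Conversely, any satisfying assignment can be completed to a representation with the other generators. □

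## 6 Open Problems

The degree of our polynomial comes from an induction on multisets and grows very quickly with the shape. We do not know whether time $F(k)\cdot n^{O(1)}$ is possible for $k$ vectors.

Our hypotheses are circuits that are correct on $X_n$. It remains open to output a semilinear basis set, and to identify the target on all of $\mathbb N^m$ with a number of equivalence queries polynomial in its size alone.
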